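\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[font=small]{caption}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cls}{\mathcal{E}_\kappa}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hw}{\widehat{w}}

\title{Tight Risk Bounds on Separable Data Without Smoothness:\\ When Is Early Stopping Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The population risk of gradient descent on separable data is well understood for smooth losses. That theory does not cover the exponential loss, the basic example in the study of implicit bias. We show that with the exponential loss, $n$ examples and a fixed margin $\gamma\le 1/2$, the worst-case expected risk after $T$ steps is of order $1/T+T^{(1-\gamma)/(2\gamma)}/n$. The best stopping time gives risk $\Theta(n^{-2\gamma/(1+\gamma)})$, with absolute constants, and no algorithm that outputs a linear predictor does better. More generally, we determine the minimax risk for a class of losses that grow exponentially on misclassified points, and prove that early-stopped gradient descent attains it whenever $|\ell'|$ is log-convex. On the $\alpha$-loss family, which interpolates between the logistic and exponential losses, this condition is sharp. For every loss strictly between the two and every small margin, there is a distribution on which \emph{all} iterates of gradient descent are polynomially worse than the minimax rate. The sample complexity of early stopping can then be nearly the square of the optimal one, which is attained by training to convergence and rescaling.
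\end{abstract}

\section{Introduction}

Linear classification with separable data has become a standard setting for studying how gradient methods generalize without explicit regularization. \citet{soudry2018implicit} proved that gradient descent (GD) converges in direction to the max-margin predictor when the loss has an exponential tail. \citet{shamir2021gradient} showed that its classification error is small at all large enough times. For the population risk, that is, the test value of the loss being optimized, \citet{sk23} obtained nearly matching upper and lower bounds for smooth losses of any tail decay rate. With an exponential tail, $T$ steps, $n$ examples and margin $\gamma$, their rate is $\log^2(T)/\gamma^2T+\log^2(T)/\gamma^2n$.

The exponential loss $\ell(u)=e^{-u}$ itself is outside the scope of these risk bounds, because it is not smooth. For optimization this makes no difference, since the empirical risk is smooth on the sublevel set in which GD moves. A test point, however, can fall where the loss is steep. Applying the smooth theory on a ball that contains the iterates gives a bound of the form $T^{O(1/\gamma)}/n$. This does not tell us whether the margin really belongs in the exponent, or what the exponent is.

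In this paper we ask what the risk of GD is for such losses, and whether early stopping achieves the best risk possible. The second question is delicate here. With a smooth loss, a constant factor in the norm of a predictor costs a constant factor in the risk bound. With the exponential loss it changes the power of $n$. To be optimal, GD has to get the leading constant of its worst test margin exactly right.

\subsection{Our contributions}

We answer both questions. The answers are expressed through the number
\begin{equation}\label{eq:theta}
\theta=\frac{1-\gamma}{2\gamma},
\end{equation}
which acts as an exchange rate: a linear predictor with margin $r$ on the training set cannot, in the worst case, avoid margin $-\theta r$ on an unseen example. For the exponential loss and step size $\eta\le1/2$, write $x=1+\gamma^2\eta T/2$. We prove that for all $T$, $n$ and $\gamma\le1/2$,
\begin{equation}\label{eq:intro}
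\frac{1}{Cx}+\frac{x^{\theta}}{4n}\;\le\;\sup_{\D}\E[L(w_T)]\;\le\;\frac{6}{x}+\frac{(Cx)^{\theta}}{n},
\end{equation}
where $C$ is an absolute constant. The best choice of $T$ gives $\Theta(n^{-2\gamma/(1+\gamma)})$, which we show is the minimax rate for linear predictors. Thus the sample size needed for a small constant risk is exponential in $1/\gamma$, already in two dimensions. Moreover, GD can become worse than the zero predictor after about $n^{2\gamma/(1-\gamma)}/\gamma^2\eta$ steps. For small $\gamma$ and large $n$ this is far fewer than $n$.

The same picture holds much more generally. For a class of losses that grow exponentially as $u\to-\infty$, the minimax risk is $\Theta(\ell(\rho_n))$, where $\rho_n$ solves $\ell(\rho)=\ell(-\theta\rho)/n$. Early-stopped GD attains this risk whenever $|\ell'|$ is log-convex, however slowly the loss decays as $u\to+\infty$.

Without log-convexity, early stopping can fail. Consider the losses
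\begin{equation}\label{eq:family}
\ell_\lambda(u)=\frac{(1+e^{-u})^{\lambda}-1}{2^\lambda-1},\qquad \lambda>0 .
\end{equation}
Up to scaling, these are the $\alpha$-losses of \citet{sypherd22} with $\alpha=1/(1+\lambda)$. The exponential loss is $\lambda=1$, and the logistic loss is the limit $\lambda\to0$. They all have the tail $e^{-u}$ and the same implicit bias. Nevertheless, early stopping is minimax optimal for all margins $\gamma\le 1/2$ \emph{if and only if} $\lambda\ge1$. \Cref{tab:rates} lists the resulting rates.

\begin{table}[t]
\small\centering
\begin{tabular}{lll}
\toprule
\textbf{Loss} & \textbf{Minimax risk} & \textbf{Optimally stopped GD}\\
\midrule
$e^{-u}$ & $\Theta(n^{-2\gamma/(1+\gamma)})$ & minimax optimal\\[2pt]
$\ell_\lambda$, $\lambda\ge1$ & $\Theta(n^{-1/(1+\lambda\theta)})$ & minimax optimal\\[2pt]
$\ell_\lambda$, $\lambda<1$ & $\Theta(n^{-1/(1+\lambda\theta)})$ & $\Omega(n^{-1/(1+\mu_\lambda\lambda\theta)})$ and $O(n^{-1/(1+2\lambda\theta)})$\\[2pt]
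$b\int_0^1x^{b-1}e^{-xu}dx$ \ (tail $u^{-b}$) & $\Theta((\gamma\log n)^{-b})$ & minimax optimal\\
\bottomrule
\end{tabular}
\caption{Worst-case risk on data with margin $\gamma\le1/2$, for large $n$. The hidden constants depend only on the loss. The lower bound for GD in the third row is for small $\gamma$. There $\mu_\lambda>1$, and $\mu_\lambda\to2$ as $\lambda\to0$.}
\label{tab:rates}
\end{table}

Our upper bound does not go through the norm of the iterates, which would lose the leading constant. We instead compare, step by step, the margin that a test point can lose with the progress made on the training loss. For the failure of early stopping we construct data on which GD first fits frequent examples through spurious features, and is later forced by rare examples to give them up. Timing these events makes GD perform a prescribed sequence of projections onto half-spaces.

Two limits of our results should be noted. For a fixed $\lambda<1$ we separate the exponent of GD from the minimax exponent, but we do not determine it; our two bounds meet only as $\lambda\to0$. Also, the minimax statements concern linear predictors. Clipping the predictions gives a faster rate for small $\gamma$ (see \cref{app:svm}).

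\paragraph{Summary of contributions.}
\begin{itemize}
\item In \cref{sec:upper} we bound the expected risk of GD at every time, for losses with exponential growth.
\item In \cref{sec:lower} we prove a lower bound for all algorithms, and show that our upper bound is tight at every time when $|\ell'|$ is log-convex. We then show that for $\ell_\lambda$ with $\lambda<1$, GD is polynomially suboptimal even with an oracle stopping time.
\item In \cref{app:svm} we show that a rescaled max-margin predictor is minimax optimal for every loss in our class, with or without log-convexity.
\end{itemize}

\subsection{Additional related work}

\paragraph{Risk of gradient methods on separable data.}
The closest work is that of \citet{sk23}, which builds on \citet{shamir2021gradient} and \citet{sk22}, and was extended to many classes by \citet{sk25}. Its lower bounds are specific to GD. We borrow from it the use of an example of probability about $1/n$ that is missing from the sample, and the reference-point argument in the first case of \cref{lem:margin}. \citet{taheri23} analyze normalized GD under self-boundedness conditions that the exponential loss satisfies, but their test-loss bounds also assume a Lipschitz or smooth loss. We are not aware of earlier tight risk bounds for the exponential loss on separable data.

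\paragraph{Early stopping and regularization.}
\citet{ji2020regpath} proved that GD and the $\ell_2$ regularization path have the same limiting direction when either has one. They asked what happens under aggressive early stopping, and what distinguishes the logistic loss from the exponential loss. Our threshold at $\lambda=1$ bears on both questions. When the population is not separable, early stopping can be much better than the max-margin predictor \citep{wu25} and can be minimax optimal for the zero-one risk \citep{buna26}. Our separation goes in the opposite direction.

\paragraph{Techniques.}
We use on-average stability \citep{bousquet02,hardt16,lei20,sk22}, with non-expansiveness on sublevel sets as in \citet{taheri23}. The descent inequality is of the type proved by \citet{ji2018risk}, and the potential $\ell^{-1}(\hL(w))$ is the smoothed margin studied by \citet{ji21}. The leave-one-out inequality in \cref{app:svm} is classical \citep{jaakkola99}. The moving half-spaces in \cref{sec:lower} form a sweeping process in the sense of \citet{moreau77}. We prove all of these facts in the form in which we need them.

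\section{Problem Setup}

As usual, we fold the label $y\in\{\pm1\}$ into the feature vector $x\in\R^d$ and work with $z=yx$. The dimension $d$ is arbitrary. Examples are drawn from a distribution $\D$ with margin $\gamma\in(0,\frac12]$, in the following sense.

\begin{assumption}[margin]\label{ass:margin}
For some unit vector $w^*$, the distribution $\D$ is supported on the set $Z=\{z:\|z\|\le1,\ w^*\cdot z\ge\gamma\}$.
\end{assumption}

Note that $\theta\ge1/(4\gamma)$ for such $\gamma$. Given an i.i.d.\ sample $S=(z_1,\dots,z_n)$, the risk and the empirical risk are
\[
L(w)=\E_{z\sim\D}[\ell(w\cdot z)],\qquad \hL(w)=\frac1n\sum_{i=1}^n\ell(w\cdot z_i).
\]
The \emph{minimax risk} is $\mathcal R_n=\inf_{\mathcal A}\sup_{\D}\E[L(\mathcal A(S))]$. The supremum is over all distributions satisfying Assumption~\ref{ass:margin}. The infimum is over all algorithms with output in $\R^d$; they may be randomized and may know $\ell$ and $\gamma$.

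\subsection{Loss functions}\label{sec:losses}

A \emph{loss} is a convex, strictly decreasing function $\ell:\R\to(0,\infty)$ with $\lim_{u\to\infty}\ell(u)=0$, scaled so that $\ell(0)=1$. We write $g=-\ell'$, and let $\rho_n\ge0$ be the unique solution of
\begin{equation}\label{eq:rho}
\ell(\rho_n)=\tfrac1n\,\ell(-\theta\rho_n).
\end{equation}

\begin{definition}[losses of exponential growth]\label{def:class}
For $\kappa\ge1$, the class $\cls$ consists of the twice continuously differentiable losses such that (i) $\ell''\le\kappa g$ on $\R$, and (ii) $g\ge\ell/\kappa$ on $(-\infty,0]$.
\end{definition}

Integrating (i) gives $g\le\kappa\ell$, so both $\log g$ and $\log\ell$ are $\kappa$-Lipschitz. Condition (ii) gives
\begin{equation}\label{eq:growth}
\ell(-u-x)\ge e^{x/\kappa}\ell(-u)\qquad\text{for all }u,x\ge0 .
\end{equation}
The function $g$ is log-convex exactly when $\ell''/g$ is nonincreasing. Since $(g\circ\ell^{-1})'(\ell(u))=\ell''(u)/g(u)$, this is equivalent to convexity of $g\circ\ell^{-1}$ on $(0,\infty)$. As $g\circ\ell^{-1}$ tends to $0$ at $0$, it implies that $\ell/g$ is nondecreasing.

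For $\ell_\lambda$ we have $\ell''/g=1+(\lambda-1)/(1+e^u)$. This ratio lies between $1$ and $\lambda$, and by integration so does $g/\ell$. Hence $\ell_\lambda\in\cls$ with $\kappa=\max\{\lambda,1/\lambda\}$, and $g$ is log-convex if and only if $\lambda\ge1$. For $u\ge0$ we have $\ell_\lambda(u)=\Theta(e^{-u})$ and $\ell_\lambda(-u)=\Theta(e^{\lambda u})$, so $\ell_\lambda(\rho_n)=\Theta(n^{-1/(1+\lambda\theta)})$. The last loss in \cref{tab:rates} is a mixture of exponentials, so its $g$ is log-convex by H\"older's inequality. It belongs to $\cls$ with $\kappa=1+1/b$, and has $\rho_n\sim\theta^{-1}\log n$.

\subsection{Gradient Descent}

We run GD from $w_0=0$ with a fixed step size $\eta>0$:
\[
w_{t+1}=w_t+\eta v_t,\qquad v_t=-\nabla\hL(w_t)=\frac1n\sum_{i=1}^n g(w_t\cdot z_i)z_i .
\]
Write $\hL_t=\hL(w_t)$ and $G_t=\frac1n\sum_i g(w_t\cdot z_i)$. For $\ell\in\cls$,
\begin{equation}\label{eq:basic}
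\gamma G_t\le w^*\cdot v_t\le\|v_t\|\le G_t\le\kappa\hL_t .
\end{equation}
The tail of the loss enters our bounds through the function $\tau(r)=\max\{1,\sup_{u\le r}\ell(u)/g(u)\}$, which is finite, continuous and nondecreasing. Let $r_T\ge0$ be the unique solution of
\begin{equation}\label{eq:rT}
\frac1{\ell(r_T)}=1+\frac{\gamma^2\eta T}{2\tau(r_T)^2},\qquad\text{and set }\ \tau_T=\tau(r_T).
\end{equation}
The sequence $r_T$ increases from $0$ to $\infty$. For $\ell_\lambda$ we have $\tau\le\kappa$. For the exponential loss, $\tau\equiv1$ and $r_T=\log(1+\gamma^2\eta T/2)$.

\section{Risk Upper Bounds}\label{sec:upper}

Our first main result bounds the risk of GD after any number of steps.

\begin{theorem}\label{thm:upper}
Let $\ell\in\cls$ and $\eta\le1/(2\kappa^2)$. Set $\vartheta=\theta$ if $g$ is log-convex, and $\vartheta=2\theta$ otherwise. Then for all $n\ge1$ and $T\ge0$,
\[
\E[L(w_T)]\le 6\,\ell(r_T)+\frac1n\,\ell\big(-\vartheta(r_T+C\tau_T)\big),
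\]
where $C$ depends only on $\kappa$.
\end{theorem}

For the exponential loss this is the upper bound in \cref{eq:intro}. Balancing the two terms gives the following corollary, proved in \cref{app:upper}.

\begin{corollary}\label{cor:stop}
In the setting of \cref{thm:upper}, suppose that $g$ is log-convex. There is a time $T$, depending only on $\ell,\gamma,\eta$ and $n$, such that $\E[L(w_T)]\le C'\ell(\rho_n)$. For $\ell=\ell_\lambda$ with $\lambda<1$, there is such a time with $\E[L(w_T)]\le C'n^{-1/(1+2\lambda\theta)}$. In both cases $C'$ depends only on $\kappa$.
\end{corollary}

The proof of \cref{thm:upper} has two parts. We first bound, deterministically, how negative the margin of an iterate can be on any point of $Z$. We then show by stability that such margins contribute to the risk roughly as if they had probability $1/n$.

\subsection{Preliminaries: A Reflection Inequality}

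The constant $\theta$ comes from the following variant of Buzano's inequality.

\begin{lemma}\label{lem:reflect}
Let $v=\sum_i\alpha_iz_i$, where $z_i\in Z$ and the $\alpha_i\ge0$ are not all zero. Then for every $z\in Z$,
\[
v\cdot z\ge-\theta\,\frac{\|v\|^2}{\sum_i\alpha_i}.
\]
\end{lemma}

\begin{proof}
We have $v\cdot w^*\ge\gamma\sum_i\alpha_i>0$. The vector $2(v\cdot w^*)v/\|v\|^2-w^*$ has unit norm, so its inner product with $z$ is at least $-1$. Hence $2(v\cdot w^*)(v\cdot z)\ge-(1-\gamma)\|v\|^2$. Dividing by $2(v\cdot w^*)$ gives the claim.
\end{proof}

\subsection{Properties of Gradient Descent Without Smoothness}

The next lemma collects the optimization facts that we need. Its proof is routine and is given in \cref{app:upper}.

\begin{lemma}\label{lem:opt}
Let $\ell\in\cls$ and $\eta\le1/(2\kappa^2)$. For every sample and all $t\le T$:
\begin{enumerate}[label=(\alph*),nosep]
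\item $\hL_t-\hL_{t+1}\ge\eta(1-\eta\kappa G_t)\|v_t\|^2\ge\frac\eta2\|v_t\|^2$. In particular, $\hL_t\le1$ and $\sum_j\eta^2\|v_j\|^2\le2\eta$.
\item If $I\subseteq\{1,\dots,n\}$ and $F(w)=\frac1n\sum_{i\in I}\ell(w\cdot z_i)$, then $w\mapsto w-\eta\nabla F(w)$ is non-expansive on the set $\{F\le1\}$.
\item $\hL_t\le2\ell(r_t)\le4\tau_T^2/(\gamma^2\eta(t+1))$ and $\eta G_t\le6\tau_T/(\gamma^2(t+1))$.
\item If $k\le t$ and $\hL_k\le\ell(r_T)$, then $\|w_t-w_k\|\le2\tau_T/\gamma$.
\end{enumerate}
\end{lemma}

We can now bound the worst test margin. This is the step that uses log-convexity.

\begin{lemma}\label{lem:margin}
In the setting of \cref{thm:upper}, $w_t\cdot z\ge-\vartheta(r_T+10\tau_T)$ for all $t\le T$ and $z\in Z$.
\end{lemma}

\begin{proof}
Write $r=r_T$ and $\tau=\tau_T$. By \cref{eq:rT}, $\sqrt{2\eta T\ell(r)}\le2\tau/\gamma\le8\theta\tau$.

\emph{General losses.} Let $\bar w=rw^*/\gamma$, so that $\hL(\bar w)\le\ell(r)$. By convexity and \cref{lem:opt}(a),
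\[
\|w_{j+1}-\bar w\|^2\le\|w_j-\bar w\|^2+2\eta(\hL(\bar w)-\hL_j)+\eta^2\|v_j\|^2\le\|w_j-\bar w\|^2+2\eta\ell(r).
\]
Therefore $\|w_t-\bar w\|\le r/\gamma+8\theta\tau$. Since $\bar w\cdot z\ge r$, we get $w_t\cdot z\ge r-r/\gamma-8\theta\tau=-2\theta(r+4\tau)$.

\emph{Log-convex $g$.} Let $u_j=\ell^{-1}(\hL_j)$, a nondecreasing sequence with $u_0=0$. Jensen's inequality for $g\circ\ell^{-1}$ gives $G_j\ge g(u_j)$. By convexity of $\ell$,
\[
\hL_j-\hL_{j+1}\le g(u_j)(u_{j+1}-u_j)\le G_j(u_{j+1}-u_j).
\]
Together with \cref{lem:opt}(a), this yields
\begin{equation}\label{eq:exchange}
\frac{\eta\|v_j\|^2}{G_j}\le u_{j+1}-u_j+\kappa\eta^2\|v_j\|^2 .
\end{equation}
Let $k$ be the first index in $\{0,\dots,t\}$ with $u_k\ge r$, and let $k=t$ if there is none. The sum of \cref{eq:exchange} over $j\le k-2$ is at most $r+2\eta\kappa\le r+1$. For $j=k-1$, the left-hand side is at most $\eta\kappa\le1$ by \cref{eq:basic}. Applying \cref{lem:reflect} to each $v_j$, we obtain
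\[
w_k\cdot z\ge-\theta\sum_{j<k}\frac{\eta\|v_j\|^2}{G_j}\ge-\theta(r+2).
\]
Finally, if $k<t$ then $\|w_t-w_k\|\le8\theta\tau$ by \cref{lem:opt}(d).
\end{proof}

\subsection{Proof of \cref{thm:upper}}

A direct stability argument would lose a factor of $\log T$. To avoid this, we split the trajectory into an early part, during which no single example can matter, and a late part.

\begin{proof}[Proof of \cref{thm:upper}]
The case $T=0$ is trivial, so let $T\ge1$. Write $r=r_T$, $\tau=\tau_T$ and $M=\vartheta(r+10\tau)$. Let $w_t'$ be the iterates obtained when $z_1$ is replaced by an independent copy $z_1'$. Then
\[
\E[L(w_T)]=\E[\ell(w_T'\cdot z_1)],\qquad \E[\ell(w_T\cdot z_1)]=\E[\hL_T]\le2\ell(r).
\]
Both trajectories stay in $\{F\le1\}$, where $F(w)=\frac1n\sum_{i\ge2}\ell(w\cdot z_i)$. By \cref{lem:opt}(b),
\begin{equation}\label{eq:stab}
\|w_T-w_T'\|\le\sum_{t=0}^{T-1}\frac\eta n\big(g(w_t\cdot z_1)+g(w_t'\cdot z_1')\big).
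\end{equation}
Set $K=2\kappa^2\eta T\ell(-M)/n$. By \cref{lem:margin} and $g\le\kappa\ell$, each term in \cref{eq:stab} is at most $K/(\kappa T)$. So the terms with $t+1\le T/K$ sum to at most $1/\kappa$. Let $X$ be the sum of the other terms, and let $Y=e\,\ell(w_T\cdot z_1)$. Since $\log\ell$ is $\kappa$-Lipschitz,
\[
\ell(w_T'\cdot z_1)\le Ye^{\kappa X},\qquad\text{and}\qquad \E[Y]\le6\ell(r).
\]
If $K\le1$, then $X=0$ and we are done.

Suppose that $K>1$, and set $\Lambda=1+\log K$ and $B=8e^2\kappa^2\tau^2\ell(-M)/\gamma^2$. By symmetry of the examples and \cref{lem:opt}(c),
\[
\E[X]=\frac2n\sum_{T/K<t+1\le T}\E[\eta G_t]\le\frac{12\tau\Lambda}{\gamma^2n},
\qquad
Y\le en\hL_T\le\frac{4en\tau^2}{\gamma^2\eta T}=Be^{-\Lambda}.
\]
\Cref{lem:margin} also gives $\ell(w_T'\cdot z_1)\le\ell(-M)\le B$. For every $x\ge0$ we have $\min\{Ye^x,B\}\le Y+Bx/\Lambda$. This follows from convexity of $e^x$ when $x\le\Lambda$, and is trivial when $x>\Lambda$. Taking $x=\kappa X$ and then expectations,
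\[
\E[L(w_T)]\le6\ell(r)+\frac{96e^2\kappa^3\tau^3}{\gamma^4}\cdot\frac{\ell(-M)}n .
\]
It remains to absorb the prefactor. Let $q=\tau/\gamma\ge2$, and choose $C_0=C_0(\kappa)$ so that $96e^2\kappa^3x^4\le e^{C_0x/(4\kappa)}$ for all $x\ge2$. Since $\vartheta\tau\ge q/4$, \cref{eq:growth} shows that the last term is at most $\ell(-M-C_0\vartheta\tau)/n$. The theorem follows with $C=10+C_0$.
\end{proof}

\section{Risk Lower Bounds}\label{sec:lower}

We prove two lower bounds. The first shows that neither our analysis nor the algorithm can be improved when $g$ is log-convex.

\begin{theorem}\label{thm:lower}
Let $n\ge1$. The following hold already in dimension $d=2$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every loss, $\mathcal R_n\ge\frac14\ell(\rho_n)$.
\item There is a distribution with margin $\gamma$ such that for all $\ell\in\cls$, $\eta\le1/(2\kappa^2)$ and $T\ge0$,
\[
\E[L(w_T)]\ge\frac14\,\ell(r_T+5\tau_T)+\frac1{4n}\,\ell(-\theta r_T).
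\]
\end{enumerate}
\end{theorem}

Part (b) gives the lower bound in \cref{eq:intro}. For any log-convex $g$, it matches \cref{thm:upper} up to constant factors and a shift of $r_T$ by $O(\tau_T)$. Part (a) and \cref{cor:stop} show that early stopping is then minimax optimal, up to a factor that depends only on $\kappa$.

The second lower bound shows that optimality fails for every $\ell_\lambda$ with $\lambda<1$. By \cref{prop:svm} in \cref{app:svm}, the minimax risk of these losses is still $\Theta(n^{-1/(1+\lambda\theta)})$.

\begin{theorem}\label{thm:gap}
For each $\lambda\in(0,1)$ there are $\mu_\lambda\in(1,2)$ and $\gamma_\lambda>0$, with $\mu_\lambda\to2$ as $\lambda\to0$, such that the following holds for $\ell=\ell_\lambda$. For every $\gamma\le\gamma_\lambda$ and all sufficiently large $n$, there is a distribution with margin $\gamma$ for which, with probability at least $1/4$,
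\[
\inf_{0<\eta\le1/2}\ \inf_{T\ge0}\ L(w_T)\ \ge\ \tfrac14\,n^{-1/(1+\mu_\lambda\lambda\theta)} .
\]
\end{theorem}

In particular, the factor $2$ in the general case of \cref{thm:upper} cannot be replaced by a smaller constant. To reach risk $\varepsilon$, early stopping needs order $\varepsilon^{-(1+\mu_\lambda\lambda\theta)}$ examples, while order $\varepsilon^{-(1+\lambda\theta)}$ suffice. Taking first $\lambda$ and then $\gamma$ small makes the ratio of these exponents arbitrarily close to $2$.

\subsection{Proof of \cref{thm:lower}}

We use a configuration in which \cref{lem:reflect} is an equality, together with its mirror image. With constant probability the sample does not reveal which of the two is the true one.

\begin{proof}
Let $a=\sqrt{(1-\gamma)/2}\ge\frac12$ and $b=\sqrt{(1+\gamma)/2}$, and define
\[
z_0=(\gamma/a,0),\qquad z_\pm=(-a,\pm b),\qquad w^*_\pm=(a,\pm b).
\]
Let $\D_\pm$ give probability $1/(2n)$ to $z_\pm$ and the rest to $z_0$. The vectors $z_\pm$ and $w^*_\pm$ have unit norm, $\|z_0\|\le2\gamma\le1$, and $w^*_\pm\cdot z_0=w^*_\pm\cdot z_\pm=\gamma$. So both distributions have margin $\gamma$. Also,
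\[
\tfrac12(z_++z_-)=-\theta z_0 .
\]
Under either distribution, the sample consists only of copies of $z_0$ with probability $(1-\frac1{2n})^n\ge\frac12$.

(a) On this event, the output $w$ of any algorithm has the same law under $\D_+$ and $\D_-$. Let $u=w\cdot z_0$. By convexity of $\ell$, the average of the two risks of $w$ is at least
\[
\tfrac12\big(\ell(u)+\tfrac1n\ell(-\theta u)\big)\ge\tfrac12\ell(\rho_n).
\]
Here we used the first term if $u\le\rho_n$, and the second term otherwise. So the expected risk is at least $\frac14\ell(\rho_n)$ under one of the two distributions.

(b) Take $\D_+$, and write $r=r_T$ and $\tau=\tau_T$. On the same event, $w_t$ is a multiple of $z_0$. So $w_t\cdot z_+=-\theta u_t$, where $u_t=w_t\cdot z_0$ is increasing in $t$. It suffices to show that $r\le u_T\le r+5\tau$.

Suppose that $u_T<r$. Then $G_t\ge\hL_t/\tau$ for all $t\le T$. By \cref{lem:opt}(a) and \cref{eq:basic}, $1/\hL_{t+1}\ge1/\hL_t+\gamma^2\eta/(2\tau^2)$. By \cref{eq:rT} this gives $\ell(u_T)=\hL_T\le\ell(r)$, a contradiction. Now let $k\le T$ be the first index with $u_k\ge r$. Each step has length at most $\eta\kappa\le1$, so $u_k\le r+1$. By \cref{lem:opt}(d), $u_T-u_k\le2\gamma\cdot2\tau/\gamma=4\tau$.
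\end{proof}

\subsection{Proof of \cref{thm:gap}}

Fix $\lambda\in(0,1)$ and $\ell=\ell_\lambda$. Since $g(u)=\frac{\lambda}{2^\lambda-1}e^{-u}(1+e^{-u})^{\lambda-1}$ and $1\le\frac{\lambda}{2^\lambda-1}\le2$, we have
\begin{equation}\label{eq:psi}
\tfrac12e^{-\psi(u)}\le g(u)\le2e^{-\psi(u)},\qquad\text{where }\ \psi(u)=\max\{u,\lambda u\}.
\end{equation}

We first describe the idea. On the time scale $\log t$, an example of frequency $e^{-a}$ acts as a moving wall that keeps its own margin above $\psi^{-1}(\log t-a)$. While this level is negative it rises at speed $1/\lambda$, whereas $\log(1/\hL_t)$ rises at speed $1$. We pair a frequent example with a rare one, and give the two a private coordinate with opposite signs. At first GD fits the frequent example cheaply through this coordinate. The rare example then quickly takes that option away, and GD has to refit the frequent example through two shared coordinates. In the shared plane, each pair therefore acts as a single wall that arrives late and moves fast. Such walls push GD further against an unseen example than the exchange rate $\theta$ allows.

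The following definition describes the motion in the shared plane. We write $x_+=\max\{x,0\}$.

\begin{definition}[schedule]
A \emph{schedule} consists of, for $j=1,\dots,k$, a vector $m_j=(1,c_j)$ with $c_j>0$, numbers $p_j\in[0,1]$ and $a_j\in(0,1]$, and a continuous, piecewise linear, nondecreasing function $A_j$ on $[0,1]$ with $A_j(0)=0$. Set
\[
W(s)=\sum_jA_j(s)m_j,\qquad y_j(s)=a_j+(\tfrac1\lambda-1)(a_j-s)_+,\qquad \zeta_j(s)=m_j\cdot W(s)-s+p_jy_j(s).
\]
We require that $\zeta_j\ge0$ on $[0,1]$ for all $j$. The \emph{value} of the schedule is $W^{(2)}(1)-\sqrt{2\sigma}$, where $W=(W^{(1)},W^{(2)})$ and $\sigma=\sum_j\int_0^1\zeta_j\,dA_j$.
\end{definition}

Here $\zeta_j$ is the gap between the path $W$ and wall $j$, and $\sigma$ measures how much the path is pushed by walls that it does not touch. For small $\gamma$, value $1/2$ corresponds to the minimax rate. The next lemma, proved in \cref{app:lower}, gives schedules of larger value.

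\begin{lemma}\label{lem:schedule}
For every $\lambda\in(0,1)$ there is a schedule of value greater than $1/2$. For every $\varepsilon>0$ and all sufficiently small $\lambda$, there is a schedule of value greater than $1-\varepsilon$.
\end{lemma}

We now show that GD can be made to follow any schedule.

\begin{lemma}\label{lem:track}
Suppose that there is a schedule of value greater than $\mu/2>0$. Then for all sufficiently small $\gamma$ and all $n$ sufficiently large in terms of $\gamma$, the conclusion of \cref{thm:gap} holds with $\mu$ in place of $\mu_\lambda$.
\end{lemma}

\begin{proof}
Let $N=\log(n)/(1+\mu\lambda\theta)$. We need to show that $L(w_t)\ge\frac14e^{-N}$ for all $t$ and all $\eta\le1/2$. Below, $C$ denotes constants that may depend on $\lambda$, $\gamma$ and the schedule, but not on $n$, $t$ or $\eta$. The proof of \cref{lem:opt}(a) uses only condition (i) of \cref{def:class}, which holds here with $\kappa=1$. So that part of the lemma applies for all $\eta\le1/2$.

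\emph{The distribution.} We work in $\R^2\times\R^k$, and let $e_1,\dots,e_k$ be the standard basis of $\R^k$. Define
\[
z_j^+=\big(\gamma m_j,\ \tfrac{p_j}2e_j\big),\qquad z_j^-=\big(\gamma m_j,\ -\tfrac{1-p_j}2e_j\big),\qquad z_\star=\big((\gamma,-\sqrt{1-\gamma^2}),\ 0\big).
\]
Give probability $1/n$ to $z_\star$ and $e^{-a_jN}$ to $z_j^-$, and divide the rest equally among the $z_j^+$. All of these points have first coordinate $\gamma$. For small $\gamma$ they have norm at most $1$, so the margin assumption holds, and also
\begin{equation}\label{eq:neg}
z_j^\pm\cdot z_\star=\gamma\big(\gamma-c_j\sqrt{1-\gamma^2}\big)\le0 .
\end{equation}
Consider the event that $z_\star\notin S$ and that the empirical frequency $q_z$ of every other point $z$ is within a factor $2$ of its probability. Since $ne^{-N}\to\infty$, Chebyshev's inequality shows that its probability tends to $1/e>1/4$. We work on this event from now on. Sums over $z$ range over the $2k$ points $z_j^\pm$.

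\emph{A reference path.} Let $s_t=\log(1+\eta t)/N$, and let $T_0$ be the last $t$ with $s_t\le1$. Put $\delta_t=N(s_{t+1}-s_t)=\log(1+\eta e^{-Ns_t})$. Then
\[
\tfrac12\eta e^{-Ns_t}\le\delta_t\le\eta e^{-Ns_t}\le1,\qquad \sum_{t<T_0}\delta_t\le N .
\]
Define
\[
V(s)=N\big(W(s)/\gamma,\ 2y_1(s),\dots,2y_k(s)\big),\qquad V_t=V(s_t).
\]
Fix $t<T_0$. For $z=z_j^+$ let $h_z=Ns_t$, and for $z=z_j^-$ let $h_z=N(s_t-y_j(s_t))$. In both cases let $\zeta_z=\zeta_j(s_t)\ge0$. A direct computation gives
\[
V_t\cdot z=h_z+N\zeta_z .
\]
Since $(1-p_j)z_j^++p_jz_j^-=(\gamma m_j,0)$, we can write
\[
V_{t+1}-V_t=\sum_z\nu_zz+\xi_t,\qquad (\nu_{z_j^+},\nu_{z_j^-})=(1-p_j,\,p_j)\cdot\frac{N}{\gamma^2}\big(A_j(s_{t+1})-A_j(s_t)\big),
\]
where $\xi_t$ is the change in the last $k$ coordinates. We have $0\le\nu_z\le C\delta_t$ and $\|V_{t+1}-V_t\|\le C\delta_t$. Each $y_j$ is nonincreasing with values in $[0,1/\lambda]$. So both $\|V_0\|$ and $\sum_{t<T_0}\|\xi_t\|$ are at most $R=2kN/\lambda$.

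\emph{GD stays close to the path.} We have $w_{t+1}-w_t=\sum_zf_zz$, where $f_z=\eta q_zg(h_z+x_z)$ and $x_z=w_t\cdot z-h_z$. The identity $\psi(s-y_j(s))=s-a_j$ shows that $q_ze^{-\psi(h_z)}$ is within a constant factor of $e^{-Ns_t}$ for every $z$. The slope of $\psi$ is at least $\lambda$, so by \cref{eq:psi},
\[
f_z\le C\delta_te^{-\lambda x_z}\ \text{ if }x_z\ge0,\qquad f_z\ge C^{-1}\delta_te^{\lambda|x_z|}\ \text{ if }x_z<0 .
\]
The functions $xe^{-\lambda x}$ and $x(C-C^{-1}e^{\lambda x})$ are bounded above on $[0,\infty)$. Hence $x_z(f_z-\nu_z)\le C\delta_t$ in both cases. With $D_t=w_t-V_t$, it follows that
\[
(D_t\cdot z)(f_z-\nu_z)=(x_z-N\zeta_z)(f_z-\nu_z)\le C\delta_t+N\zeta_z\nu_z .
\]
Expanding the square and using $\|V_{t+1}-V_t\|^2\le C\delta_t$, we get
\begin{equation}\label{eq:track}
\|D_{t+1}\|^2\le\|D_t\|^2+2N\sum_z\zeta_z\nu_z+2\|D_t\|\|\xi_t\|+2\eta^2\|v_t\|^2+C\delta_t .
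\end{equation}
The functions $\zeta_j$ are Lipschitz and $s_{t+1}-s_t\le1/N$, so
\[
\sum_{t<T_0}N\sum_z\zeta_z\nu_z=\frac{N^2}{\gamma^2}\sum_j\sum_{t<T_0}\zeta_j(s_t)\big(A_j(s_{t+1})-A_j(s_t)\big)\le\frac{\sigma N^2}{\gamma^2}+CN .
\]
Let $D=\max_{t\le T_0}\|D_t\|$. Summing \cref{eq:track} and using \cref{lem:opt}(a) gives $D^2\le R^2+2RD+2\sigma N^2/\gamma^2+CN$. Therefore
\[
D\le3R+\sqrt{2\sigma}\,N/\gamma+C\sqrt N .
\]
Since $\|V_{T_0}-V(1)\|\le C$, we conclude that
\[
-w_{T_0}\cdot z_\star\ge\frac N\gamma\Big(\sqrt{1-\gamma^2}\,W^{(2)}(1)-\gamma W^{(1)}(1)-\sqrt{2\sigma}-\frac{6k\gamma}\lambda\Big)-C\sqrt N .
\]
As $\gamma\to0$, the expression in parentheses tends to the value of the schedule. So for small $\gamma$ and then large $n$, we have $-w_{T_0}\cdot z_\star\ge\mu N/(2\gamma)\ge\mu\theta N$.

\emph{Every iterate has large risk.} For $t\ge T_0$, \cref{eq:neg} gives $w_t\cdot z_\star\le w_{T_0}\cdot z_\star\le-\mu\theta N$. Since $g\ge\lambda\ell$, we have $\ell(-x)\ge e^{\lambda x}$ for $x\ge0$. Hence
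\[
L(w_t)\ge\tfrac1ne^{\mu\lambda\theta N}=e^{-N}.
\]
For the earlier iterates, convexity and $g\le\ell$ give $\hL_{t+1}\ge\hL_t-\eta\|v_t\|^2\ge\hL_t(1-\eta\hL_t)$. Thus $1/\hL_{t+1}\le1/\hL_t+2\eta$, and for $t\le T_0$,
\[
L(w_t)\ge\frac{\hL_t}2\ge\frac1{2(1+2\eta t)}\ge\frac14e^{-N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{thm:gap}]
By \cref{lem:schedule}, we can choose $\mu_\lambda\in(1,2)$ with $\mu_\lambda\to2$ as $\lambda\to0$, such that for each $\lambda$ some schedule has value greater than $\mu_\lambda/2$. Now apply \cref{lem:track}.
\end{proof}

\appendix

\section{Upper Bound for the Rescaled Max-Margin Predictor}\label{app:svm}

Let $\hw$ be the vector of least norm with $\hw\cdot z_i\ge1$ for all $i$. A suitable multiple of $\hw$ matches \cref{thm:lower}(a), so $\mathcal R_n=\Theta(\ell(\rho_n))$ throughout $\cls$.

\begin{proposition}\label{prop:svm}
For every loss and every $r\ge0$,
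\[
\E[L(r\hw)]\le\ell(r)+\frac{2}{\gamma n}\,\ell(-\theta r).
\]
If $\ell\in\cls$ and $r=(\rho_n-8\kappa)_+$, then $\E[L(r\hw)]\le(1+e^{8\kappa^2})\ell(\rho_n)$.
\end{proposition}

\begin{proof}
Draw $n+1$ examples. Let $w$ be their max-margin vector, and let $w^{i}$ be the max-margin vector with $z_i$ left out. The optimality conditions give $w=\sum_j\alpha_jz_j$ with $\alpha_j\ge0$ and $\alpha_j(w\cdot z_j-1)=0$. Hence $\sum_j\alpha_j=\|w\|^2\le1/\gamma^2$. \Cref{lem:reflect} then gives $w\cdot z\ge-\theta$ for all $z\in Z$, and the same holds for each $w^i$. So $\chi_i=(1-w^i\cdot z_i)_+$ is at most $1+\theta$.

Since $w$ is feasible for the problem that defines $w^i$, we have $w^i\cdot(w-w^i)\ge0$. Therefore
\[
\chi_i^2\le\|w-w^i\|^2\le w\cdot(w-w^i)=\sum_j\alpha_j(1-w^i\cdot z_j)\le\alpha_i\chi_i .
\]
Thus $\chi_i\le\alpha_i$, and by symmetry $\E[\chi_i]\le1/(\gamma^2n)$. By monotonicity and convexity of $\ell$,
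\[
\ell(rw^i\cdot z_i)\le\ell(r-r\chi_i)\le\ell(r)+\frac{\chi_i}{1+\theta}\,\ell(-\theta r).
\]
The left-hand side has expectation $\E[L(r\hw)]$, and $1+\theta\ge1/(2\gamma)$. This proves the first claim.

For the second claim, $\ell(r)\le e^{8\kappa^2}\ell(\rho_n)$ because $\log\ell$ is $\kappa$-Lipschitz. If $r=0$, the risk equals $\ell(r)$ and we are done. Otherwise \cref{eq:growth} gives $n\ell(\rho_n)=\ell(-\theta\rho_n)\ge e^{8\theta}\ell(-\theta r)\ge\frac2\gamma\ell(-\theta r)$.
\end{proof}

For the losses $\ell_\lambda$, which have exponential tails, GD converges in direction to $\hw$ \citep{ji2020regpath}. So the optimal predictor of \cref{prop:svm} is obtained by training to convergence and then rescaling.

The restriction to linear predictors matters, as it does in agnostic logistic regression \citep{foster18}. Suppose that we clip the prediction $r\hw\cdot x$ to $[-r,r]$. The proof above, with $\min\{\chi_i,2\}$ in place of $\chi_i$, bounds the expected risk by $\ell(r)+\ell(-r)/(2\gamma^2n)$. For the exponential loss and the best $r$, this is $O(1/(\gamma\sqrt n))$.

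\section{Proofs of \cref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of \cref{lem:opt}]
(a) Assume inductively that $\hL_t\le1$. By \cref{eq:basic}, each margin changes by at most $\eta\kappa\le1/(2\kappa)$ along the segment from $w_t$ to $w_{t+1}$. Since $\ell''\le\kappa g$ and $\log g$ is $\kappa$-Lipschitz, the Hessian of $\hL$ on this segment has norm at most $\kappa e^{1/2}G_t\le2\kappa G_t$. Taylor's theorem gives the first inequality. The second follows from $\eta\kappa G_t\le\eta\kappa^2\le\frac12$.

(b) The set $\{F\le1\}$ is convex, and $0\preceq\nabla^2F\preceq\kappa^2\,\mathrm{Id}$ on it. So the Jacobian of the map has norm at most $1$ there.

(c) Let $\Delta_j=\hL_j-\ell(r_t)$. If $\Delta_t\le0$, then $\hL_t\le2\ell(r_t)$ holds trivially, so assume that $\Delta_t>0$. For every $u$ we have $\ell(u)\le\ell(r_t)+\tau_tg(u)$, as one sees by treating $u\le r_t$ and $u>r_t$ separately. Hence $G_j\ge\Delta_j/\tau_t>0$ for $j\le t$. By (a) and \cref{eq:basic}, $\Delta_j-\Delta_{j+1}\ge\gamma^2\eta\Delta_j^2/(2\tau_t^2)$ for $j<t$. It follows that
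\[
\frac1{\Delta_t}\ge\frac1{\Delta_0}+\frac{\gamma^2\eta t}{2\tau_t^2}\ge\frac1{\ell(r_t)},
\]
which proves $\hL_t\le2\ell(r_t)$. The next inequality follows from \cref{eq:rT}, since $\tau_t\le\tau_T$ and $\gamma^2\eta/(2\tau_T^2)\le1$.

Applying (b) with $F=\hL$ to consecutive iterates shows that $\|v_t\|$ is nonincreasing. Let $j=\lfloor t/2\rfloor$. Both $j+1$ and $t-j+1$ are at least $(t+1)/2$, so summing (a) over the steps $j,\dots,t$ gives
\[
\frac{\eta(t+1)}4\|v_t\|^2\le\hL_j\le\frac{8\tau_T^2}{\gamma^2\eta(t+1)} .
\]
Hence $\eta G_t\le\eta\|v_t\|/\gamma\le6\tau_T/(\gamma^2(t+1))$.

(d) By the Cauchy--Schwarz inequality, (a) and \cref{eq:rT},
\[
\|w_t-w_k\|^2\le T\sum_{j\ge k}\eta^2\|v_j\|^2\le2\eta T\ell(r_T)\le4\tau_T^2/\gamma^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{cor:stop}]
Let $\bar r_T=r_T+C\tau_T$, with $C$ from \cref{thm:upper}. We claim that in both cases
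\begin{equation}\label{eq:shift}
\ell(\bar r_T)\ge e^{-C\kappa^2}\ell(r_T).
\end{equation}
For $\ell_\lambda$ this holds because $\tau\le\kappa$ and $\log\ell$ is $\kappa$-Lipschitz. If $g$ is log-convex, then $\ell/g$ is nondecreasing and at least $1/\kappa$. So $\tau_T\le\kappa\ell(r_T)/g(r_T)$, while $|(\log\ell)'|\le g(r_T)/\ell(r_T)$ on $[r_T,\infty)$. This again gives \cref{eq:shift}.

Let $\rho\ge0$ solve $\ell(\rho)=\ell(-\vartheta\rho)/n$. If $\bar r_0>\rho$, take $T=0$. Then $L(w_0)=\ell(r_0)\le e^{C\kappa^2}\ell(\rho)$ by \cref{eq:shift}. Otherwise take the largest $T$ with $\bar r_T\le\rho$. The second term in \cref{thm:upper} is then at most $\ell(\rho)$. For the first term, \cref{eq:rT} gives $1/\ell(r_{T+1})\le1/\ell(r_T)+1\le2/\ell(r_T)$, so
\[
\ell(r_T)\le2\ell(r_{T+1})\le2e^{C\kappa^2}\ell(\bar r_{T+1})\le2e^{C\kappa^2}\ell(\rho).
\]
Finally, $\rho=\rho_n$ in the log-convex case. For $\ell_\lambda$ with $\lambda<1$, the estimates in \cref{sec:losses} give $\ell(\rho)=\Theta(n^{-1/(1+2\lambda\theta)})$.
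\end{proof}

\section{Proofs of \cref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of \cref{lem:schedule}]
Write $H_j(s)=s-p_jy_j(s)$, so that $\zeta_j=m_j\cdot W-H_j$. On $[0,a_j]$, the function $H_j$ is affine with slope $1+p_j(\frac1\lambda-1)$, and $H_j(a_j)=(1-p_j)a_j$.

\emph{Two walls suffice for value greater than $1/2$.} Choose $c\in(0,1)$ with $2(1-c)/c<\frac1\lambda-1$, and set
\[
m_1=(1,1),\quad m_2=(1,c),\quad p_1=0,\quad p_2=\tfrac{1-c}4,\quad a_1=a_2=1 .
\]
Then $H_1(s)=s$, and the slope $h$ of $H_2$ satisfies
\[
h>1+\frac{(1-c)^2}{2c}=\frac{1+c^2}{2c}.
\]
Since $H_2(0)<0$ and $H_2(1)=\frac{3+c}4>\frac{1+c}2$, there is $s^*\in(0,1)$ with $H_2(s^*)=\frac{1+c}2s^*$. Define
\[
A_1(s)=\tfrac12\min\{s,s^*\},\qquad A_2(s)=\frac{h\,(s-s^*)_+}{1+c^2}.
\]
On $[0,s^*]$ we have $\zeta_1=0$ and $\zeta_2\ge0$. On $[s^*,1]$ we have $\zeta_2=0$, and $\zeta_1$ has slope $h(1+c)/(1+c^2)-1>0$. So this is a schedule with $\sigma=0$. Its value is
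\[
\frac{s^*}2+(1-s^*)\frac{hc}{1+c^2}>\frac12 .
\]

\emph{Many walls give value close to $1$.} We project the origin successively onto $k$ lines through the point $(1,0)$. Fix $k\ge1$ and $\delta\in(0,\frac12)$. Let $\omega=\pi/(2k+2)$ and $c_j=\cot(j\omega)>0$ for $1\le j\le k$, and define
\[
P_j=(1,0)+(\cos\omega)^j\,(-\cos j\omega,\ \sin j\omega),\qquad 0\le j\le k .
\]
Then $P_0=0$ and $m_j\cdot P_j=1$. The angle subtraction formulas give $P_j-P_{j-1}=b_jm_j$, where $b_j=(\cos\omega)^{j-1}\sin\omega\sin j\omega>0$. The sum of the $b_j$ is the first coordinate of $P_k$, so it is at most $1$. Also, $b_j\|m_j\|^2=1-m_j\cdot P_{j-1}\le1$.

Set $p_j=\delta$ and $a_j=1-\delta(k-j)/k$, and write $a_0=1-\delta$. Let $h=1+\delta(\frac1\lambda-1)$, and assume that $\lambda$ is small enough that $h\ge k/\delta$. Define
\[
A_j(s)=\Big(b_j-\frac{h\,(a_j-s)_+}{\|m_j\|^2}\Big)_+,\qquad \widetilde H_j(s)=1-h\,(a_j-s)_+ .
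\]
Then $A_j=0$ on $[0,a_{j-1}]$ and $A_j=b_j$ on $[a_j,1]$. We check that $m_j\cdot W\ge\widetilde H_j$, using the fact that all inner products $m_i\cdot m_j$ are positive.
\begin{itemize}[nosep]
\item On $[0,a_{j-1}]$ we have $m_j\cdot W\ge0\ge\widetilde H_j$.
\item On $[a_{j-1},a_j]$ we have $W=P_{j-1}+A_jm_j$. So $m_j\cdot W=1-(b_j-A_j)\|m_j\|^2\ge\widetilde H_j$, with equality where $A_j>0$.
\item On $[a_j,1]$ we have $m_j\cdot W\ge m_j\cdot P_j=1=\widetilde H_j$.
\end{itemize}
On $[0,a_j]$ we have $\widetilde H_j-H_j=1-(1-\delta)a_j\in[0,2\delta]$, and on $[a_j,1]$ we have $H_j\le1=\widetilde H_j$. Hence $\zeta_j\ge0$ everywhere, and $\zeta_j\le2\delta$ wherever $A_j$ is increasing. So this is a schedule with $\sigma\le2\delta\sum_jb_j\le2\delta$.

Since $W(1)=P_k$ and $\sin k\omega=\cos\omega$, its value is at least $(\cos\omega)^{k+1}-2\sqrt\delta$. This exceeds $1-\varepsilon$ when $k$ is large and $\delta$ is small.
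\end{proof}

\end{document}
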